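# Decentralized Randomly Distributed Multi-agent Multi-armed Bandit beyond the Best Common Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bandit problem of Xu and Klabjan, in which $M$ clients with heterogeneous rewards on $K$ arms communicate over a fresh random graph in each of $T$ rounds. Their regret credits every client with its local reward, but its benchmark gives all clients the same arm. We determine how far both their mean-gap independent bound and their benchmark can be improved. Let the benchmark split the clients into groups of sizes $n_1\ge\dots\ge n_r$, with one arm per group. For Erdős–Rényi graphs with any edge probability $c$ and for $T\ge KM$, the minimax regret per client is, up to logarithmic factors,

$$\sqrt{\frac TM}\Big(\sqrt{Kr}+\sum_{j=2}^r\sqrt{n_j}\Big)+\sqrt{K\min\Big\{T,\frac1{Mc}\Big\}} .$$

A single policy, which knows neither the group sizes nor $c$, meets all of these lower bounds at once. It needs no assumption on how the clients' rewards are related. This disproves a conjecture of Wang et al. on the price of unknown heterogeneity. The result depends on the symmetry of the benchmark classes: we construct an asymmetric class for which the corresponding guarantee fails by a factor of about $M^{1/6}$.

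## 1 Introduction

In a multi-armed bandit (MAB) problem [Auer et al., 2002], a player repeatedly pulls one of $K$ arms and sees only the reward of that arm. Performance is measured by regret, the shortfall in reward relative to a benchmark. In multi-agent MAB, $M$ clients play side by side for $T$ rounds and share what they learn. With identical reward distributions, sharing lowers the worst-case regret per client from $\sqrt{KT}$ to the pooled rate $\sqrt{KT/M}$. With heterogeneous rewards, one must first choose a benchmark.

One line of work asks all clients to find the arm with the best average mean, and charges each pull by its gap in that average [Zhu et al., 2021; Liu et al., 2025]. Another compares each client's local reward with that of its own best arm [Wang et al., 2021]. Xu and Klabjan [2023a], who brought time-varying random graphs into the heterogeneous problem, use a regret that mixes the two. Clients earn their local rewards, while the benchmark must use a common arm. They state a mean-gap independent bound of order $\sqrt T\log T$. It covers uniformly random connected graphs, and Erdős–Rényi (E-R) graphs whose edge probability $c$ tends to one as $T$ grows. A lower bound of order $\sqrt{KT/M}$ appears in Xu and Klabjan [2023b].

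This regret can be negative, because clients may earn more by disagreeing. The result can therefore be improved in two directions. One can sharpen the bound and widen the range of $c$. One can also strengthen the benchmark, by letting it give different arms to different groups of clients.

The difficulty is to do both with one policy. Searching for clients who prefer another arm wastes reward when there are none. In bandit problems, the best rate against a small benchmark class usually excludes the best rate against a large one [Lattimore, 2015; Marinov and Zimmert, 2021]. For clients of unknown similarity, Wang et al. [2021] lose a factor $\sqrt K$ in the worst case and conjecture that this may be unavoidable.

This paper finds the limit in both directions, up to logarithmic factors. We prove 1) a lower bound for every list of group sizes and every $c$, and 2) that one policy attains all of these bounds simultaneously. The benchmark need not be optimal for any client, and clients in the same group need not be similar. To our knowledge, both the rate and its simultaneous attainability are new. We also prove 3) that the guarantee cannot be extended to classes that treat the clients asymmetrically.

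The policy pays for exploration out of the improvements it finds. It starts with a small number of tests of random arms at random clients. Each success pays for further tests, half on the same arm and half on random arms. The first kind spreads an arm through a group, and the second kind finds new groups. The thresholds at which these two branching processes grow give the terms $\sum_{j\ge2}\sqrt{n_j}$ and $\sqrt{Kr}$. A separate election step removes the cost of the largest group.

Section 2 gives the formulation and the policy. Section 3 states the results with proof sketches, and the Appendix contains the full proofs.

## 2 Problem Formulation and Methodologies

### 2.1 Problem Formulation

There are $M\ge2$ clients and $K\ge2$ arms. In round $t\le T$, client $m$ pulls an arm $a_m^t$. Arm $i$ gives client $m$ a reward in $[0,1]$, drawn independently from a fixed distribution with mean $\mu_i^m$. The client then exchanges messages of any length with its neighbors in a graph $G_t$. The graphs are i.i.d., and independent of the rewards and of the clients' random choices. Clients know $M$, $K$, $T$ and their own labels.

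An *assignment* is a map $\pi:[M]\to[K]$. Its value, and the regret against it, are

$$V(\pi)=\sum_{m=1}^M\mu^m_{\pi(m)},\qquad R_T(\pi)=\frac1M\sum_{t=1}^T\Big(V(\pi)-\sum_{m=1}^M\mu^m_{a_m^t}\Big).$$

Let $\mu_i=\frac1M\sum_m\mu_i^m$, and let $i^*$ maximize $\mu_i$. The regret $R_T$ of Xu and Klabjan [2023a] is $R_T(\pi)$ for the constant assignment $\pi\equiv i^*$.

A *profile* is a list $\mathbf n=(n_1\ge\dots\ge n_r)$ of $r\le K$ positive integers with sum $M$. Define

$$\kappa(\mathbf n)=\sqrt{Kr}+\sum_{j=2}^r\sqrt{n_j}.$$

The *groups* of $\pi$ are its nonempty level sets. Their sizes form a profile, which defines $\kappa(\pi)$.

The class $\Pi(\mathbf n)$ consists of the assignments that are constant on each part of some partition $S_1,\dots,S_r$ of the clients with $|S_j|\le n_j$ for $j\ge2$. Parts may be empty. Subadditivity of the square root gives $\kappa(\pi)\le\kappa(\mathbf n)$ for all $\pi\in\Pi(\mathbf n)$.

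Throughout, $C$ and $\alpha$ denote positive absolute constants. We put $\ell=\lceil C_0\ln(MKT)\rceil$ for a sufficiently large absolute constant $C_0$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\ell$.

### 2.2 Algorithms

We first describe a *synchronized run*, in which clients share a random seed and learn each other's results after every batch of rounds. Section 2.2.3 implements it on random graphs.

#### 2.2.1 Duels and Batches

Every client holds a *current arm*, initially arm 1. The run consists of epochs $e=0,1,\dots$. In epoch $e$, put

$$\tau=4^e,\qquad \epsilon=\sqrt{\frac K{M\tau}},\qquad h_0=\max\{\tau^{-1/2},\epsilon\},\qquad \mathcal H=\{1,\tfrac12,\tfrac14,\dots\}\cap[h_0,\infty).$$

For a *scale* $h\in\mathcal H$, define the integers $u=16\ell/h^2$ and $b=h^2\tau$.

**Duels.** In a duel at scale $h$, a client pulls a *challenger* arm and its current arm alternately, for at most $u$ pairs of pulls. Let $Z_k$ be the challenger's total reward minus that of the current arm after $k$ pairs.

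- The duel is *aborted* as soon as $Z_k<-uh/4$.
- It is a *win* if it is not aborted and $Z_u\ge3uh/4$.
- Its *score* is $Y=\min\{Z_\nu/u,\,2h\}$, where $\nu$ is the number of pairs played.

**Batches.** A batch lasts $256\ell^2\tau$ rounds and has an ordered list of duels at one scale. Unless stated otherwise, each duel is given to an independent, uniformly random client. A client plays its first $8\ell b$ duels in list order and drops any others. These duels fit into the batch. In the remaining rounds, the client pulls its current arm.

#### 2.2.2 Main Algorithm

The policy, called Recruit-and-Elect, runs a recruitment period and then an election period in every epoch.

> **Algorithm 1: Recruitment period**
>
> For each $h\in\mathcal H$ in decreasing order, set $N=\lceil h\sqrt{KM\tau}\rceil$ and run $\ell$ *waves*. A wave has $\ell$ batches at scale $h$.
>
> 1. The opening batch has $N$ duels with independent, uniformly random challengers.
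> 2. Each later batch has $b$ duels with challenger $i$ for every win of arm $i$ in the preceding batch.
> 3. After the wave, reset $N$ to $b$ times the number of wins in the wave.
>
> A winning challenger becomes the client's current arm at once. After two wins at scale $h$, a client skips its remaining duels at that scale.
>
> End with as many empty batches as are needed to give the whole epoch $2\ell^3$ batches.

> **Algorithm 2: Election period**
>
> 1. Make all pairs $(i,h)\in[K]\times\mathcal H$ active.
> 2. For each $h\in\mathcal H$ and each $\gamma=h,h/2,\dots$ with $\gamma\ge\epsilon$, run one batch at scale $h$. It has $4\ell h^2/\gamma^2$ duels with challenger $i$ for every active pair $(i,h)$. Deactivate a pair if its average score in the batch is below $-\gamma$. Current arms do not change in this step.
> 3. Among the pairs still active, select the pair $(i,h)$ with the largest average score in its last batch. In one final batch, every client plays one duel at scale $h$ with challenger $i$, and adopts $i$ unless the duel is aborted. If no pair is active, this batch is empty.

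There are at most $\ell$ scales and at most $\ell$ values of $\gamma$, so Algorithm 1 ends with at least one empty batch. Epoch $e$ lasts $512\ell^54^e$ rounds. We run as many complete epochs as fit into $T$ rounds. After that, clients pull their current arms.

#### 2.2.3 Transmission over Random Graphs

Client 1 draws the seed. In every round, each client forwards the seed and all the batch reports it has received. A client starts a batch only when it has the seed and everyone's report on the preceding batch.

While it waits, the client plays a private copy of Tsallis-INF, which sees only the rewards of waiting rounds. For every $n$, this algorithm has expected regret at most $C\sqrt{Kn}$ over its first $n$ pulls, relative to the client's own best arm [Zimmert and Seldin, 2021].

## 3 Regret Analyses

### 3.1 Model Assumptions

The means $\mu_i^m$ are arbitrary. We consider the two graph models of Xu and Klabjan [2023a].

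**E-R.** Every edge is present independently with probability $c\in(0,1]$. In this model, put

$$\rho(\mathbf n)=\kappa(\mathbf n)\sqrt{T/M}+\sqrt{K\min\{T,1/(Mc)\}} .$$

**Uniform.** Every $G_t$ is uniform over the connected graphs on $[M]$. In this model, put $\rho(\mathbf n)=\kappa(\mathbf n)\sqrt{T/M}$.

For any graph model, let $D$ be the expected *flooding time*. This is the expected number of rounds until every client has heard from every other, when all messages are forwarded. Lemma 3 shows that $D\le C\ell(1+1/(Mc))$ for E-R and $D\le C\ell$ for Uniform.

### 3.2 Regret Analyses

We begin with the limit on any improvement.

**Theorem 1.** *Let $T\ge KM$, fix a profile $\mathbf n$, and take either graph model. For every policy, even one that knows $\mathbf n$ and $c$ and uses shared randomness, there are Bernoulli rewards and an assignment $\pi\in\Pi(\mathbf n)$ such that*

$$E[R_T(\pi)]\ge\alpha\,\rho(\mathbf n).$$

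*Proof Sketch.* Most clients prefer arm 1, but each independently prefers arm $j$ with a small probability $p_j$. Messages reveal nothing about a client's own preference, so each client pays order $\sqrt T\sum_j\sqrt{p_j}$. Two choices of $(p_j)$ give the two parts of $\kappa$. Homogeneous instances give the case $r=1$ and the network term. ∎

The next theorem is the main result. All of these lower bounds can be met together.

**Theorem 2.** *For every i.i.d. graph model, every horizon, all reward distributions and every assignment $\pi$, Recruit-and-Elect satisfies*

$$E[R_T(\pi)]\le C\ell^6\Big(\kappa(\pi)\sqrt{T/M}+\sqrt{K\min\{T,D\}}\Big).$$

*In particular, in both graph models and for $T\ge KM$, we have $E[R_T(\pi)]\le C\ell^7\rho(\mathbf n)$ for all profiles $\mathbf n$ and all $\pi\in\Pi(\mathbf n)$.*

*Proof Sketch.* Ignore logarithms. A duel at scale $h$ costs at most $1/h$, and a win earns $h\tau$ over one batch. Each win therefore pays for the $2h^2\tau$ duels it triggers. Only the first opening batch is unpaid, and it costs $\sqrt{KM\tau}$ in total.

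Suppose that arm $i$ would improve $v$ clients by $h$ each. Its wins multiply as long as $vh^2\tau>M$, that is, as long as the unrealized gain $vh$ exceeds $\sqrt{Mv/\tau}$. Reaching these clients also pays for $vh^2\tau$ duels with random challengers. If $r$ such groups remain, discoveries of new groups multiply as long as $rv^2h^2\tau>KM$, that is, as long as $rvh>\sqrt{KMr/\tau}$.

This leaves the largest group. The election estimates its remaining gain by pooling scores across clients. ∎

Table 1 lists special cases. One policy attains every row.

**Table 1: Minimax regret up to logarithms, for $T\ge KM$ and $c\ge1/T$**

| Benchmark class | Regret per client |
|---|---|
| One common arm | $\sqrt{KT/M}$ |
| A common arm, except for up to $s\le M/2$ clients who share a second arm | $\sqrt{(K+s)T/M}$ |
| A common arm, except for up to $s\le M/2$ clients with arbitrary arms | $\sqrt{K(s+1)T/M}$ |
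| At most $r$ distinct arms, $2\le r\le\min\{K,M\}$ | $\sqrt{rT(1+K/M)}$ |
| All assignments | $\sqrt{KT}$ |

**Remark (The common-arm regret).** In the E-R model, for $T\ge KM$, the minimax value of $E[R_T]$ is

$$\tilde\Theta\big(\sqrt{KT/M}\big)\ \text{ if } c\ge\tfrac1T,\qquad \tilde\Theta\big(\sqrt{K/(Mc)}\big)\ \text{ if } \tfrac1{MT}\le c\le\tfrac1T,\qquad \tilde\Theta\big(\sqrt{KT}\big)\ \text{ if } c\le\tfrac1{MT}.$$

Moreover, $R_T=R_T(\pi)-T\,(V(\pi)/M-\mu_{i^*})$ for every $\pi$. The same policy therefore has negative common-arm regret whenever some assignment gains more than its bound in Theorem 2.

**Remark (Comparison with previous work).** For E-R graphs, Xu and Klabjan [2023a] condition on a graph event that fails with probability $O(\varepsilon)$. They also require

$$c\ge\tfrac12+\tfrac12\sqrt{1-(\varepsilon/MT)^{2/(M-1)}}.$$

Theorem 2 needs neither restriction. With the constant as printed, their leading term is $K\sqrt T\log T/M$. This falls below Theorem 1 when $M\gg K\log^2T$, so we do not compare the dependence on $M$.

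Wang et al. [2021] study $M\cdot R_T(\pi^*)$ on the complete graph, where $\pi^*$ gives every client its best arm. When the dissimilarity of the clients is unknown, their leading term is $\tilde O((K+Mq)\sqrt T)$. Here $q$ is the size of a certain set of arms that contains the range of $\pi^*$. In the worst case this is $MK\sqrt T$, and they conjecture that the excess over $M\sqrt{KT}$ may be an unavoidable price of adaptation.

If $\pi^*$ has $r\le q$ groups and $T\ge M$, Theorem 2 gives

$$M\cdot E[R_T(\pi^*)]=\tilde O\big(\sqrt{KMrT}+M\sqrt{(r-1)T}\big).$$

Up to logarithms, this never exceeds their bound and never exceeds $M\sqrt{KT}$. The conjectured price can therefore be avoided. For $r=1$, the bound also improves $(K+M)\sqrt T$ to $\sqrt{KMT}$.

**Remark (Symmetric classes).** Let $\Pi$ be any class that is closed under permutations of the clients. Suppose $\pi\in\Pi$ has $s$ clients outside its largest group. Then

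$$|\Pi|\ge\prod_{j\ge2}\binom{n_1+\dots+n_j}{n_j}\ge2^s\qquad\text{and}\qquad\kappa(\pi)\le2\sqrt{K(s+1)}.$$

Apart from the network term, the policy thus has regret $\tilde O\big(\sqrt{KT\log(2|\Pi|)/M}\big)$ against every symmetric class at once. This is the rate that Exp4 [Auer et al., 2002] obtains for a single known class over $MT$ sequential pulls.

The last result shows that symmetry cannot be dropped.

**Theorem 3.** *Let $K=2$ and $M\ge32$, and let $k$ be odd with $3\le k\le M$. There is a class $\Pi_k$ of at most $(2M)^k$ assignments, containing both constant ones, with the following property. For any graph model and any policy, let $B$ and $B_k$ be the suprema of $E[R_T]$ and of $\max_{\pi\in\Pi_k}E[R_T(\pi)]$ over all reward distributions. Then*

$$B_k\ge\alpha\min\Big\{\frac{kT}{MB},\sqrt T\Big\}.$$

*Proof Sketch.* Give the clients weak preferences determined by signs $\xi_m$. If the signs are independent, exploring arm 2 loses reward, so a small $B$ limits exploration. If the signs are only $k$-wise independent, the best assignment lies in a small class. Limited exploration cannot tell the two cases apart. ∎

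**Remark (The price of asymmetry).** Take $k\approx\sqrt M$. A policy with $B=\tilde O(\sqrt{T/M})$ then has $B_k=\tilde\Omega(\sqrt T)$, the rate of clients that never communicate. Against a symmetric class of the same size, Theorem 2 gives $\tilde O(M^{-1/4}\sqrt T)$ plus the network term. For $k\approx M^{2/3}$, the bounds $B\le A\sqrt{T/M}$ and $B_k\le A\sqrt{kT/M}$ can hold together only if $A=\Omega(M^{1/6})$.

### 3.3 Other Performance Measures

**Communication cost.** The policy needs $O(\ell^4)$ network-wide exchanges. Apart from the seed, messages contain only the outcomes and scores of duels. We have not optimized their length.

**Complexity.** The running time is polynomial in $M$, $K$ and $T$. The policy never searches over assignments or estimates the groups.

## 4 Conclusions and Future Work

In the model of Xu and Klabjan, the optimal regret against the best common arm is compatible with the optimal regret against every grouping of the clients. The random graph adds a single term that does not depend on the grouping. For asymmetric benchmark classes, this compatibility fails by a polynomial factor.

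The upper and lower bounds differ by a factor $O(\ell^7)$, and we do not know whether simultaneous optimality requires any logarithmic loss. Matching bounds for $T<KM$, instance-dependent guarantees for the same policy, and versions with short messages also remain open.

## Appendix A: Additional Background Work

Liu et al. [2025] allow every $c>0$, and Qiu et al. [2026] obtain near-optimal rates for adversarial losses on a fixed network. Both charge each pull by the network-average reward of its arm, so clients gain nothing by disagreeing. Linear lower bounds on disconnected networks also require that notion of regret. For $R_T(\pi)$, clients that learn alone already achieve $O(\sqrt{KT})$.

Azizi et al. [2022] compete with the best set of $r$ arms over a sequence of tasks, with $r$ known. In our notation, their general bound per task is $\tilde O(r^{3/2}\sqrt T+T(r^4K/M)^{1/3})$. Their tasks arrive one at a time in adversarial order, so Theorem 2 does not apply to their protocol.

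With clients viewed as contexts, Theorem 2 is a model selection result. The positive results of Foster et al. [2019] and Chatterji et al. [2020] assume a correct linear model and diverse features. Theorem 2 makes no such assumption. It uses the fact that each client can be tested repeatedly.

Several ingredients come from earlier work.

- Random checks at several scales are used by Auer et al. [2019] for non-stationary bandits.
- Letting discoveries pay for later tests is the idea of α-investing [Foster and Stine, 2008].
- Step 2 of Algorithm 2 is arm elimination [Even-Dar et al., 2006].
- The waiting rule is a synchronizer [Awerbuch, 1985]. Flooding bounds like Lemma 3 are known [Clementi et al., 2010].
- Lemma 4 is a Bayesian form of the argument of Lattimore [2015].
- Theorem 3 adapts the trade-off of Marinov and Zimmert [2021]. In their stochastic construction, contexts are drawn afresh and the sharp trade-off is proved for proper algorithms. Ours has $M$ recurring contexts and covers all policies. That bounded independence fools products of small total variance is known from Gopalan and Yehudayoff [2014].

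## Appendix B: Proof of Results in Section 3.2

### B.1 Lemmas and Propositions

Call an event *negligible* if its probability is at most $(\ell MKT)^Ce^{-\ell}$, with $C$ independent of $C_0$. Every random quantity in the upper bound is bounded by a fixed power of $\ell MKT$. For large $C_0$, negligible events therefore change the expectations below by at most $1/T$. Write $\operatorname{clip}_h(d)=\max\{-h,\min\{d,h\}\}$.

**Lemma 1.** *Consider a duel at scale $h$, and let $d$ be the challenger's mean minus the mean of the current arm. Call the duel* accurate *if $|Z_k-kd|\le uh/4$ for all $k\le\nu$. It is inaccurate with probability at most $\delta=2ue^{-\ell}$. Moreover:*

*(a) In an accurate duel, $d\ge0$ excludes an abort, $d\ge h$ implies a win, a win implies $d\ge h/2$, and $\nu d\ge-uh$.*

*(b) We have*

$$E[Y]\ge\operatorname{clip}_h(d)-4\delta,\qquad E[\nu d]\ge uE[Y],\qquad d\,P(\text{no abort})\ge E[Y]-\delta .$$

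*Proof.* The variable $Z_k$ is a sum of $2k$ independent terms of range one. By Hoeffding's inequality, the failure probability at each $k\le u$ is at most $2e^{-uh^2/16}=2e^{-\ell}$. Also, $Z_\nu\ge-uh/4-1\ge-uh/2$ always holds, so $Y\in[-h/2,2h]$. Part (a) follows from this and the definitions.

Put $W=(Z_\nu-\nu d)/u$. Then $|W|\le2$, and $E[W]=0$ by optional stopping. In an accurate duel we have $|W|\le h/4$, and we claim that $Y\ge\operatorname{clip}_h(d)+W$. The right side is below $2h$, so it suffices to bound $Z_\nu/u$.

- If $d\ge0$, then $\nu=u$ and $Z_\nu/u=d+W$.
- If $-h\le d<0$, then $Z_\nu/u\ge d+W$.
- If $d<-h$, then $Z_\nu/u\ge-h/2\ge-h+W$.

In an inaccurate duel, the claim fails by at most 4. This proves the first inequality in (b).

The second inequality follows from $E[\nu d]=E[Z_\nu]\ge uE[Y]$. For the third, it remains to show that $d\,P(\text{no abort})\ge E[\nu d]/u-\delta$. If $d<0$, use $P(\text{no abort})\le E[\nu]/u$. If $d\ge0$, use $P(\text{no abort})\ge1-\delta$. ∎

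**Lemma 2.** *Let $X_1,\dots,X_n$ be adapted indicator variables with conditional means $p_1,\dots,p_n$. For every $\lambda>0$,*

$$P\Big(\sum_kp_k\ge\lambda\ \text{ and }\ \sum_kX_k\le\lambda/2\Big)\le e^{-\lambda/8}.$$

*Proof.* The variable $\exp\big((1-e^{-1})\sum_k p_k-\sum_k X_k\big)$ is the final value of a supermartingale that starts at one. On the stated event it is at least $e^{\lambda/8}$. ∎

**Lemma 3.** *In the E-R model, $D\le C\ln M/\min\{1,Mc\}$. In the Uniform model, $D\le C\ln M$.*

*Proof.* By monotonicity, we may assume $c\le1/M$. Suppose that $k<M$ clients hold a given message. The number $X$ of new holders after one round is binomial, with $(M-k)kc/2\le E[X]\le k$. By Cauchy–Schwarz and $E[X^2]\le E[X]+E[X]^2$,

$$E\Big[\frac X{k+X}\Big]\ge\frac{E[X]^2}{E[X(k+X)]}\ge\frac{E[X]}{3k}.$$

The potential $\psi=M/k-1$ decreases by $MX/(k(k+X))$, so its expected decrease is at least $Mc\,\psi/6$. It starts below $M$, and it exceeds $1/M$ until everyone holds the message. By Markov's inequality and a union bound over senders, flooding takes more than $n$ rounds with probability at most $M^3e^{-nMc/6}$. Summing the tail probabilities gives the first claim.

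A uniform connected graph is an E-R graph with $c=1/2$, conditioned on an increasing event. By Harris's inequality, it stochastically dominates the unconditioned graph. This gives the second claim. ∎

**Lemma 4.** *Let $(p_1,\dots,p_K)$ be a probability vector with $p_1\ge1/2$. Let $n$ be an integer with $p_jn\ge1/8$ whenever $p_j>0$. For $j\ge2$, put $h_j=1/(16\sqrt{p_jn})$ if $p_j>0$, and $h_j=1/4$ otherwise.*

*A Bernoulli bandit of type 1 has mean $1/2$ on arm 1 and mean $1/2-h_j$ on each arm $j\ge2$. Type $j$ differs only in that arm $j$ has mean $1/2+h_j$. If the type is drawn from $p$, then every learner making $n$ pulls has expected regret at least*

$$\frac n4\sum_{j\ge2}p_jh_j=\frac{\sqrt n}{64}\sum_{j\ge2}\sqrt{p_j}.$$

*Proof.* Let $x_j$ be the expected number of pulls of arm $j$ under type 1. The regret under type 1 is $\sum_{j\ge2}h_jx_j$. Fix $j\ge2$ with $p_j>0$. If $x_j>p_jn/2$, then the $j$th term contributes $p_1h_jx_j\ge p_jh_jn/4$.

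Suppose instead that $x_j\le p_jn/2$, so that $x_j\le n/4$. Since $h_j\le1/4$, the KL divergence between the histories under types 1 and $j$ is at most $16h_j^2x_j\le1/32$. By Pinsker's inequality, the expected number of pulls of arm $j$ under type $j$ is at most $n/4+n/8$. Every other pull costs at least $h_j$. Hence type $j$ contributes at least $p_jh_jn/2$. Summing over $j$ proves the lemma. ∎

We now analyze one epoch of the synchronized run, conditionally on the past. Assume that $\mathcal H\ne\emptyset$.

At one scale of recruitment there are at most $2M$ wins. Since $h\ge\epsilon$, we also have $1\le h\sqrt{KM\tau}\le Mb$. Every recruitment batch therefore has at most $2Mb$ duels. Every election batch has at most $4\ell Kh^2/\epsilon^2=4\ell Mb$ duels. By a Chernoff bound, a given client receives more than $8\ell b$ duels in a batch with probability at most

$$\exp\big(4(\mathrm e-1)\ell b-8\ell b\big)\le e^{-\ell}.$$

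Let $\mathcal E$ be the event that no duel is dropped and all duels played are accurate. Its complement is negligible.

Fix an assignment $\pi$ with $r$ groups. The *gap* of client $m$ is $\mu^m_{\pi(m)}$ minus the mean of its current arm. On $\mathcal E$, gaps never increase during recruitment. During scale $h$, call a client *open* if its gap was below $2h$ when the scale began and has been at least $h$ ever since.

**Proposition 1.** *Fix $h\in\mathcal H$ and put $v_h=16\ell M/b$. Let $O_i$ be the number of clients with $\pi(m)=i$ that are open when scale $h$ ends. Outside a negligible event,*

$$h\sum_{i:\,O_i\ge v_h}O_i\le16\ell^2\sqrt{KMr/\tau}.$$

*Proof.* Reveal the duels one at a time in list order, each with its challenger, client and rewards. This is consistent with the actual run, because each client follows list order and different clients do not interact within a batch. The set of open clients only shrinks, and a client leaves it only through a win.

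Call a duel a *hit* if its client $m$ is open and its challenger is $\pi(m)$. On $\mathcal E$, two wins lower a gap by at least $h$, so an open client does not skip duels. By Lemma 1(a), every hit is then a win.

We will apply Lemma 2 polynomially many times. Each application concerns one batch and a value $\lambda\ge8\ell$ that is known when the batch starts. Assume that $\mathcal E$ holds and that none of the exceptional events in these applications occurs.

*Step 1: an arm that wins in an opening batch reaches most of its group.* Suppose arm $i$ wins in the opening batch of a wave. We claim that fewer than $v_h/2$ clients with $\pi(m)=i$ are open at the end of that wave.

If not, every later duel of the wave with challenger $i$ is a hit with conditional probability at least $v_h/(2M)=8\ell/b$. If arm $i$ has $w\ge1$ wins in one batch, it has $wb$ duels in the next. Lemma 2 with $\lambda=8\ell w$ gives more than $4\ell w\ge2w$ wins there. The last batch then has at least $2^{\ell-1}>2M$ wins, which is impossible.

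*Step 2: few large groups remain.* Fix $v\in\{v_h,2v_h,4v_h,\dots\}$ with $v\le M$. Put

$$J_v=\{i:O_i\ge v\},\qquad\theta=\frac{8\ell}{hv}\sqrt{\frac{KMr}\tau},\qquad p=\frac{v\theta}{KM}.$$

We claim that $|J_v|<\theta$. Suppose not. Then $\theta\le r$. With $N$ the size of the first opening batch, we have

$$Np\ge8\ell\sqrt r\ge8\ell,\qquad bpv=64\ell^2r/\theta\ge8. \tag{1}$$

Call a hit with challenger $i$ in an opening batch a *discovery* if two conditions hold. At least $v$ clients with $\pi(m)=i$ are open just before it, and the batch has no earlier discovery of $i$. By Step 1, no arm in $J_v$ is ever discovered. Hence every duel of every opening batch is a discovery with conditional probability at least $v|J_v|/(KM)\ge p$.

Consider a wave whose opening batch has size $N$, where $Np\ge8\ell$. Lemma 2 with $\lambda=Np$ gives more than $Np/2$ discoveries, all of distinct arms. By Step 1, the group of each discovered arm loses more than $v/2$ open clients during the wave. Groups are disjoint, so the wave has at least $Npv/4$ wins. By (1), the next opening batch has size at least $Nbpv/4\ge2N$.

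By induction, the last opening batch has size at least $2^{\ell-1}>2Mb$. This contradiction proves the claim.

*Step 3: summation.* There are at most $\ell$ values of $v$. The sum in the statement is at most $\sum_v2hv|J_v|$. By Step 2, each term is at most $16\ell\sqrt{KMr/\tau}$. ∎

The *loss* of a period relative to an assignment $\sigma$ is the sum of $V(\sigma)-\sum_m\mu^m_{a_m^t}$ over its rounds. Let $\sigma$, $\sigma'$ and $\sigma''$ be the current assignments before recruitment, after recruitment and after the election. Define

$$\Gamma(\sigma')=\max_{i\in[K],\,h\in\mathcal H}\ \sum_{m=1}^M\operatorname{clip}_h\big(\mu_i^m-\mu^m_{\sigma'(m)}\big).$$

**Proposition 2.** *Put $\eta=\kappa(\pi)\sqrt{M/\tau}$. Outside a negligible event:*

*(a) $V(\sigma')\ge V(\sigma)$, and the loss of recruitment relative to $\sigma$ is at most $32\ell^2\sqrt{KM\tau}$.*

*(b) $V(\pi)-V(\sigma')\le\Gamma(\sigma')+C\ell^3\eta$.*

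*Proof.* Assume $\mathcal E$ and the conclusion of Proposition 1 at every scale.

(a) Let $w_h$ be the number of wins at scale $h$. By Lemma 1(a), current arms only improve, and

$$V(\sigma')-V(\sigma)\ge\sum_hw_hh/2 .$$

Scale $h$ has at most $2h\sqrt{KM\tau}+2bw_h$ duels. Each loses at most $uh=16\ell/h$ relative to the current arm. All duels together therefore lose at most

$$\sum_h\big(32\ell\sqrt{KM\tau}+32\ell\tau hw_h\big)\le32\ell^2\sqrt{KM\tau}+64\ell\tau\big(V(\sigma')-V(\sigma)\big).$$

One empty batch at the end gains $256\ell^2\tau(V(\sigma')-V(\sigma))$ relative to $\sigma$. This covers the last term.

(b) Let $g_m$ be the gap of client $m$ under $\sigma'$. Let $h_{\min}<2h_0$ be the smallest scale.

If $g_m\ge h_{\min}$, then $m$ is open at the end of some scale $h$ with $g_m<2h$. To see this, take the largest $h$ such that the gap is at least $h$ when scale $h$ ends. The gap was below $2h$ when that scale began, either by maximality or because $h=1$. Monotonicity of the gap gives the assertion.

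Let $S_1$ be a largest group of $\pi$, let $i$ be its arm, and put $s=M-|S_1|$. Since $s\le\sqrt M\sum_{j\ge2}\sqrt{n_j}$ and $s\le M$, we have $sh_0\le\eta$. Also,

$$h\min\{n_j,v_h\}\le h\sqrt{n_jv_h}=4\sqrt{\ell Mn_j/\tau}.$$

Use this bound for groups with fewer than $v_h$ open clients, and Proposition 1 for the others. We obtain

$$\sum_{m\notin S_1}(g_m)_+\le sh_{\min}+2\sum_{h\in\mathcal H}\Big(\sum_{j\ge2}4\sqrt{\ell Mn_j/\tau}+16\ell^2\sqrt{KMr/\tau}\Big)\le C\ell^3\eta. \tag{2}$$

Let $h^*$ be the smallest scale that is at least $M/(\tau\eta)$, or $h^*=1$ if there is none. Then $h^*\le2\max\{h_0,M/(\tau\eta)\}$. Since $s\le\kappa(\pi)^2$, it follows that

$$sh^*\le2\eta. \tag{3}$$

We next claim that

$$\sum_{m\in S_1}(g_m-h^*)_+\le C\ell^3\eta. \tag{4}$$

If $h^*=1$, the sum is zero. Otherwise $h^*\ge M/(\tau\eta)$. Each client with $g_m>h^*$ is open at the end of a scale $h\ge h^*$ with $g_m<2h$. By Proposition 1, the sum is at most

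$$\sum_{h\ge h^*}\big(2hv_h+32\ell^2\eta\big)\le\frac{64\ell M}{h^*\tau}+32\ell^3\eta,$$

which proves (4).

Finally, put $d_m=\mu_i^m-\mu^m_{\sigma'(m)}$. On $S_1$ we have $g_m=d_m\le\operatorname{clip}_{h^*}(d_m)+(g_m-h^*)_+$. Outside $S_1$ we have $\operatorname{clip}_{h^*}(d_m)\ge-h^*$. Thus

$$V(\pi)-V(\sigma')=\sum_mg_m\le\Gamma(\sigma')+sh^*+\sum_{m\in S_1}(g_m-h^*)_++\sum_{m\notin S_1}(g_m)_+ .$$

Now apply (2), (3) and (4). ∎

**Proposition 3.** *Conditionally on the history before the election, the expected loss of the election relative to $\sigma'$ is at most $C\ell^3\sqrt{KM\tau}$. Moreover,*

$$E[V(\sigma'')]\ge V(\sigma')+\Gamma(\sigma')-C\sqrt{KM/\tau}.$$

*Proof.* We may treat dropped duels as if they were played, since this changes the run only on a negligible event. The scores of a pair $(i,h)$ in step 2 are then i.i.d. in $[-h/2,2h]$. Call their mean $y(i,h)$. By Hoeffding's inequality, a batch average differs from $y(i,h)$ by more than $\gamma$ with probability at most $2e^{-\ell}$. The event that this ever happens is negligible.

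Outside that event, a pair that enters the batch with parameter $\gamma$ has $y(i,h)\ge-4\gamma$. This is immediate for $\gamma=h$. For smaller $\gamma$, it follows from survival at $2\gamma$. By Lemma 1(b), the conditional expected loss of the pair's duels in this batch is at most

$$\frac{4\ell h^2}{\gamma^2}\cdot u\cdot4\gamma=\frac{256\ell^2}\gamma .$$

Summing over $\gamma$, arms and scales gives at most $512\ell^3K/\epsilon=512\ell^3\sqrt{KM\tau}$.

Outside the same negligible event, pairs with $y\ge0$ stay active. The last value of $\gamma$ is below $2\epsilon$. If a pair is selected, its mean score $y^*$ therefore satisfies

$$y^*\ge\max\{0,\max_{i,h}y(i,h)\}-4\epsilon .$$

If none is selected, the same inequality holds with $y^*=0$. By Lemma 1(b), the final batch has expected loss at most $4\epsilon Mu\le64\ell\sqrt{KM\tau}$.

The same lemma shows, up to terms of order $M\delta$, that the final batch raises the expected value by at least $My^*$ and that $M\max_{i,h}y(i,h)\ge\Gamma(\sigma')$. These error terms are at most $1/T$. Since $M\epsilon=\sqrt{KM/\tau}$, the proposition follows. ∎

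### B.2 Proof of Theorems

#### Proof of Theorem 1

We use Lemma 4 with four priors. In each case, some instance in the support of the prior attains at least the average regret. The assumption $T\ge KM$ ensures the condition $p_jn\ge1/8$ in the first three cases.

*The group sizes.* Take $n=T$. Set $p_j=n_j/(8M)$ for $2\le j\le r$, and $p_j=0$ for $j>r$. Draw the clients' types independently.

Fix a client $m$. Condition on the graphs, all random seeds, and the types and reward sequences of the other clients. These are independent of the type of $m$. Given them, the next arm of $m$ is a function of its own past rewards, so Lemma 4 applies. Summing over clients, the expected regret against their own best arms is at least $\frac{MT}4\sum_{j\ge2}p_jh_j$.

Let $X_j$ be the number of clients of type $j$. For $j\ge2$, let $\pi$ give arm $j$ to $\min\{X_j,n_j\}$ of these clients, and let it give arm 1 to everyone else. Then $\pi\in\Pi(\mathbf n)$. In each round, $\pi$ loses $\sum_{j\ge2}h_j(X_j-n_j)_+$ against the clients' own best arms. Since $(x-n_j)_+\le x(x-1)/n_j$ for integers $x\ge0$,

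$$E[(X_j-n_j)_+]\le(Mp_j)^2/n_j=Mp_j/8 .$$

Subtracting this loss and dividing by $M$ gives

$$E[R_T(\pi)]\ge\frac T8\sum_{j\ge2}p_jh_j=\frac{\sqrt T}{128}\sum_{j\ge2}\sqrt{p_j}. \tag{5}$$

This is of order $\sqrt{T/M}\sum_{j\ge2}\sqrt{n_j}$.

*The number of groups.* For $r\ge2$, repeat the argument with $p_j=(r-1)/(8M(K-1))$ for all $j\ge2$. Let $X$ count the clients that are not of type 1, so that $E[X]=(r-1)/8$. Let $\pi$ give their best arms to $\min\{X,r-1\}$ of these clients, and arm 1 to everyone else. Then $\pi\in\Pi(\mathbf n)$.

All $h_j$ are equal, and $E[(X-r+1)_+]\le E[X]/8$ as before. Hence (5) holds again. It now gives order $\sqrt{KrT/M}$.

*The pooled rate.* Give all clients the same random type, with $p_j=1/(2(K-1))$ for $j\ge2$. The best assignment is constant, so it belongs to $\Pi(\mathbf n)$. The whole system is one learner making $n=MT$ pulls. Lemma 4 gives order $\sqrt{KT/M}$ per client, which covers $r=1$.

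*The network.* In the E-R model, put $n=\min\{T,\lfloor1/(2Mc)\rfloor\}$. If $n<K$, the network term is at most $\sqrt2K\le\sqrt{2KT/M}$, and the previous case covers it.

Otherwise, use the same homogeneous prior with this value of $n$. Each client is isolated during the first $n$ rounds with probability at least $1-nMc\ge1/2$. Conditionally on this event, Lemma 4 applies to its first $n$ pulls. Every pull has nonnegative regret, so the regret per client is at least of order $\sqrt{Kn}$.

The largest of these four bounds is at least $\alpha\rho(\mathbf n)$. ∎

#### Proof of Theorem 2

*The synchronized run.* Let $\sigma_e$ be the current assignment at the start of epoch $e$. By Propositions 2 and 3, the expected loss of epoch $e$ relative to $\sigma_e$ is at most $C\ell^3\sqrt{KM4^e}$. They also give

$$V(\pi)-E[V(\sigma_{e+1})]\le C\ell^3\kappa(\pi)\sqrt{M/4^e}.$$

Both statements remain true when $\mathcal H=\emptyset$. In that case there are no duels, and $M\le\sqrt{KM/4^e}$.

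If no epoch fits into the horizon, the regret is at most $T<512\ell^5$. Otherwise, let $f$ be the last complete epoch, so that $512\ell^54^f\le T$. Fewer than $512\ell^54^{f+1}$ rounds remain after it. Bound the loss of epoch 0 trivially, and apply the two statements to the remaining rounds. The regret of the synchronized run satisfies

$$
\begin{aligned}
M\,E[R_T^{\rm sync}(\pi)]&\le512\ell^5M+C\sum_{e=1}^{f+1}\Big(\ell^54^e\cdot\ell^3\kappa(\pi)\sqrt{M/4^{e-1}}+\ell^3\sqrt{KM4^e}\Big)\\
&\le512\ell^5M+C\ell^6\kappa(\pi)\sqrt{MT}.
\end{aligned} \tag{6}
$$

*Waiting times.* Batch lengths are deterministic, so the rounds in which a client waits depend only on the graphs. Suppose $D<\infty$, and extend the graph sequence beyond round $T$.

The round in which the last client finishes a given batch is a stopping time of the graph sequence. One flooding time later, every client has started the next batch. That flooding time has mean $D$, because the graphs are i.i.d. By induction over batches, the total waiting time of any client is at most the sum of these flooding times, including one for the seed. There are at most $3\ell^4$ of them.

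Hence the expected number of waiting rounds of each client within the horizon is at most $\min\{T,3\ell^4D\}$. This is trivially true for $D=\infty$ as well.

*The actual run.* Give each client independent reward sequences for its waiting rounds and for its other rounds. Its pulls in the other rounds are then a prefix of its $T$ pulls in the synchronized run.

Charge each pull by its gap to the client's own best arm. These charges are nonnegative. The total charge in the actual run is therefore at most the total charge in the synchronized run plus the charge for the waiting rounds.

In both runs, $MR_T(\pi)$ equals the total charge minus the same constant, $T\sum_m(\max_i\mu_i^m-\mu^m_{\pi(m)})$. Apply the guarantee of Tsallis-INF conditionally on the graphs, and then Jensen's inequality. This gives

$$E[R_T(\pi)]\le E[R_T^{\rm sync}(\pi)]+C\sqrt{K\min\{T,3\ell^4D\}} .$$

Together with (6) and $D\ge1$, this proves the first claim. The second follows from Lemma 3, since $\sqrt K\le\kappa(\mathbf n)\sqrt{T/M}$ when $T\ge M$. ∎

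#### Proof of Theorem 3

*The class.* We use the standard construction of $k$-wise independent bits [Alon et al., 1986]. Take a field of characteristic two whose size lies in $[M,2M)$. Evaluate a uniformly random polynomial of degree less than $k$ at $M$ distinct points, and keep the first bit of each value. Written as signs, these bits form a vector $\xi\in\{-1,1\}^M$ in which any $k$ coordinates are independent and uniform.

Let $\pi_\xi$ give arm 2 to the clients with $\xi_m=1$, and arm 1 to the others. The class $\Pi_k$ of all resulting assignments has at most $(2M)^k$ members. It contains both constant assignments, so $B_k\ge B$. Also $B>0$, because the first pulls are made without information.

*The instances.* Put

$$h=10^{-4}\min\{k/(MB),\,T^{-1/2}\}.$$

We show that $B_k\ge hT/64$. Since $B_k\ge B$, we may assume $B<hT/64$.

In instance $\xi$, rewards are Bernoulli with $\mu_1^m=\frac12+h$ and $\mu_2^m=\frac12+2h\xi_m$. Let $P$ be the joint law of $\xi$ and the history when $\xi$ is uniform on $\{-1,1\}^M$. Let $Q$ be the joint law when $\xi$ comes from the construction above.

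Let $N_m$ be the number of pulls of arm 2 by client $m$, and put $N=\sum_mN_m$. Let $U_m$ be the number of ones minus the number of zeros among these rewards. Define $z_m=\beta U_m$, where $\beta=\operatorname{artanh}(4h)\le5h$. As a function of $\xi$, the likelihood of the full history is proportional to $e^{\langle\xi,z\rangle}$.

*Exploration is limited under $P$.* The difference $U_m-4h\xi_mN_m$ is a martingale sum with second moment at most $E_P[N_m]$. Since $N_m\le T$,

$$E_P[z_m^2]\le25h^2(2+32h^2T)\,E_P[N_m]\le75h^2E_P[N_m].$$

Under $P$, the posterior mean of $\xi_m$ is $\tanh z_m$. By Cauchy–Schwarz,

$$E_P[\xi_mN_m]=E_P[N_m\tanh z_m]\le\sqrt{75h^2T}\,E_P[N_m]\le\tfrac14E_P[N_m].$$

The regret $R_T$ is at least the regret against the constant arm 1. Therefore

$$B\ge\frac1M\sum_mE_P\big[(h-2h\xi_m)N_m\big]\ge\frac h{2M}E_P[N].$$

It follows that $E_P[N]\le MT/32$ and $E_P[\|z\|^2]\le150hMB\le k/40$. By Markov's inequality, the event

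$$F=\{N\le MT/8\ \text{ and }\ \|z\|^2\le k/10\}$$

has $P(F)\ge1/2$.

*The event $F$ is also likely under $Q$.* Fix a history in $F$. Write $E_k$ and $E_{\rm unif}$ for averages over the two laws of $\xi$, with $z$ held fixed. The likelihood ratio of $Q$ to $P$ on this history is

$$\frac{E_k[e^{\langle\xi,z\rangle}]}{E_{\rm unif}[e^{\langle\xi,z\rangle}]}.$$

Its denominator is $\prod_m\cosh z_m\ge1$.

Since $k$ is odd, $e^x$ is at least its Taylor polynomial of degree $k$ for every real $x$. The moments of $\langle\xi,z\rangle$ up to order $k$ agree under the two laws. Under the uniform law, the odd moments vanish and the moment of order $2j$ is at most $(2j-1)!!\,\|z\|^{2j}$. Hence

$$E_{\rm unif}[e^{\langle\xi,z\rangle}]-E_k[e^{\langle\xi,z\rangle}]\le\sum_{j>k/2}\frac{(\|z\|^2/2)^j}{j!}\le\sum_{j\ge2}\Big(\frac{\mathrm e}{10}\Big)^j<\frac12 .$$

The likelihood ratio is thus at least $1/2$ on $F$, and $Q(F)\ge1/4$.

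*Conclusion.* Let $M_+$ be the number of clients with $\xi_m=1$. Pairwise independence and Chebyshev's inequality give $Q(M_+<M/4)\le4/M\le1/8$.

The assignment $\pi_\xi$ gives every client its best arm, so

$$R_T(\pi_\xi)\ge\frac hM\,(TM_+-N)_+ .$$

Under $Q$, the right side is at least $hT/8$ with probability at least $1/8$, and $\pi_\xi$ always lies in $\Pi_k$. Therefore $B_k\ge hT/64$. ∎
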